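# When can hidden income be insured? An exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a group with privately observed incomes and no storage can insure its members without ever promising one of them, at the start of a period, less lifetime utility than autarky. Members have nonincreasing absolute risk aversion, and they may differ, die and be replaced. Incomes take finitely many values and are independent across members and dates given a public finite Markov state. Reports are public. We show that insurance is possible if and only if the dominant root of an explicit matrix exceeds one. The entries of the matrix are expected maxima of ironed virtual marginal rates of substitution. If the root is at most one, every admissible mechanism is autarky, however random or history dependent. If it exceeds one, a repeated auction with one period of memory keeps every cohort strictly above autarky after every history. If it is below one, we also find the best constant that bounds the group's gain by the worst individual loss.

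## 1 Introduction

When income is hidden, a member who claims help today must accept worse prospects tomorrow. In the efficient contracts of Green (1987) and Thomas and Worrall (1990), these losses accumulate into immiseration. Bloedel, Krishna and Leukhina (2025) extend that conclusion to persistent income. Such contracts improve on autarky when they are signed, but members later come to regret them.

Ogaku (2026) looks for a better outcome in an overlapping-generations exchange economy. That paper adapts the mechanism of Marcet and Marimon (1992). It gives sufficient conditions, valid to second order, for the budget to hold in each period and for each cohort to prefer the mechanism to autarky. The comparison is made at birth. In the paper's basic recursion, a low report reduces promised utility by a step that grows as the promise falls. A long enough run of bad luck therefore takes the promise below autarky.

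This paper asks whether *any* mechanism can provide insurance, respect the budget in every period, and keep every promise at or above autarky. We assume nonincreasing absolute risk aversion, public reports, and finitely many incomes that are independent given a public state. Promises are evaluated before current income is seen.

We obtain three results.

(i) Insurance is possible exactly when the dominant root $\rho$ of an explicit matrix exceeds one (Theorem 1). For $N$ identical members with i.i.d. incomes and discount factor $r$, the condition is
$$
r\,\mathbb E[u'(e)]\;\mathbb E\Big[\max_{n\text{ survives}}\varphi(e^n)^+\Big]>1,
$$
where $\varphi$ is an ironed virtual value of $1/u'(e)$. The criterion involves no approximation, and the case $\rho=1$ is settled too. Whenever anything works, a repeated auction of next period's common fund works.

(ii) When $\rho<1$, gains require that some member be pushed below autarky after some history. We find the best constant relating the two (Theorem 2).

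(iii) For identical members, the criterion gives the smallest viable group. We also find the threshold in Ogaku's continuum economy, and the critical discount factor for self-enforcing gift exchange in a class of two-income economies.

Atkeson and Lucas (1995) and Phelan (1995) introduce lower bounds on promised utility. Wang (1995) studies hidden incomes in a finite group with a balanced budget. Hertel (2004) and Broer, Kapička and Klein (2017) combine hidden income with participation constraints. These papers describe efficient contracts. Loch-Temzelides (2026) finds a strict gain over autarky at every positive switching speed of private tastes, without an autarky floor. We know of no earlier necessary and sufficient condition for insurance to exist in the economies studied here. The closest in spirit is the static no-trade condition of Hendren (2013).

Under symmetric information, autarky is tested through its state prices. Alvarez and Jermann (2000) do this under limited commitment. Aiyagari and Peled (1991) give a dominant-root test for overlapping generations; see also Demange (2002). Our matrix reduces to the autarky state-price matrix when nothing is hidden.

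Several tools are borrowed. Treating continuation utility as a means of payment is standard (Athey and Bagwell, 2001). Ironing is due to Myerson (1981), and the rebates that balance our auction follow d'Aspremont and Gérard-Varet (1979). Virtual values weighted by the marginal utility of money appear in static redistribution problems (Reuter and Groh, 2020; Dworczak, Kominers and Akbarpour, 2021). Using all downward constraints, and no upward ones, goes back to Moore (1984). Our contribution is to show that such an auction decides exactly whether a dynamic economy with concave utility can leave autarky.

Section 2 describes the economy. Section 3 gives the mechanism and the results, and Section 4 gives examples. Section 5 verifies the mechanism, and Section 6 concludes. The remaining proofs are in the appendices.

## 2 Model

### 2.1 Environment

There are $N\ge2$ positions, each occupied by one member at a time. The good cannot be stored. Each period begins in a public state $z$ from a finite set $Z$, and the initial state $z_0$ is given.

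Member $n$ privately draws an income $e^n$ from a distribution with finite support in $(0,\infty)$ that depends on $(n,z)$. Given $z$, incomes are independent of each other and of the past.

At the end of the period, the next state $z'$ and the set $L$ of surviving members are drawn publicly. Their joint law depends on $z$, and given $z$ they are independent of everything that has happened. Vacant positions are filled by newborns. We assume that the matrix $\Pr(z',\,L\neq\emptyset\mid z)$ is irreducible.

Member $n$ has discount factor $r_n\in(0,1)$, and we write $\beta_n(z)=r_n\Pr(n\in L\mid z)$. Her period utility $u:(0,\infty)\to\mathbb R$ may depend on $(n,z)$. It is twice continuously differentiable, with $u'>0>u''$.

When $(n,z)$ is fixed, we omit it. Incomes are then $e_1<\dots<e_M$, with probabilities $p_i>0$, and
$$
\theta_i=u'(e_i),\qquad \lambda_i=1/\theta_i,\qquad \bar\theta=\sum_i p_i\theta_i,\qquad \Delta_i(x)=u(e_i+x)-u(e_i).
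$$
We write $\bar\theta^n(z)$ when the indices matter.

The *homogeneous economy* has one public state, common $u$ and $r$, and a common income distribution with $M\ge2$. Members survive independently with probability $\alpha\in(0,1]$, and $\beta=\alpha r$. For $\alpha<1$, it is the finite-population version of Ogaku's economy.

### 2.2 Symmetric-information benchmark

Suppose that each income is a function $e^n(z)$ of the public state. At autarky, the most that any member would pay for goods tomorrow is given by the state prices
$$
\mathbb E\Big[\mathbf 1\{\text{next state is }z'\}\max_{n\in L} r_n\frac{u'(e^n(z'))}{u'(e^n(z))}\ \Big|\ z\Big]. \tag{1}
$$
A maximum over the empty set is zero throughout. If the dominant root of (1) exceeds one, a claim on tomorrow's goods can be sold for more than is needed to honor yesterday's claim.

Suppose instead that incomes in the homogeneous economy were observed when drawn. Equal sharing would then raise every promise above autarky, for every $r$ and $N$. The impossibility that we find in that economy is therefore caused by private information.

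### 2.3 Private information and mechanism design

In each period, members simultaneously and publicly report their incomes. The planner then draws an independent public signal, uniform on $[0,1]$, and makes transfers $\tau^n$. A *mechanism* specifies the transfers as measurable functions of all public events so far. It is *feasible* if $\sum_n\tau^n\le0$ always holds and each reported income plus its transfer is positive.

A history $h$ lists the public events up to the start of a period. Its current state is $z$, and its successor is $h'$. The *promised gain* $w^n(h)$ is the expected discounted lifetime utility of the current member $n$ under truthful reporting, less its value under autarky. Feasibility bounds transfers, so it bounds promised gains from above.

Fix $h$ and $n$. Let $\mathbb E_i$ denote expectation when $n$ reports $e_i$ and the others are truthful. Put
$$
y_i=\mathbb E_i\big[r_n\mathbf 1_{n\in L}\,w^n(h')\big],\qquad U_i=\mathbb E_i[\Delta_i(\tau^n)]+y_i .
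$$
Then $w^n(h)=\sum_ip_iU_i$.

**Definition 1 (Incentive compatibility).** A mechanism is *incentive compatible* if, after every history, truth-telling is optimal among the strategies that keep consumption positive, given that the others are truthful. It is *downward incentive compatible* if, for all $h$ and $n$,
$$
U_j\ge \mathbb E_i[\Delta_j(\tau^n)]+y_i\qquad\text{whenever } j>i. \tag{2}
$$

The first property implies the second. Our impossibility results use only (2), so they hold even if members must display the income they report.

**Definition 2 (Insurability).** A mechanism is *individually rational* if $w^n(h)\ge0$ for all $n$ and $h$. It is *autarky* if all transfers are zero almost surely. Income is *insurable* if some feasible, incentive compatible and individually rational mechanism is not autarky.

For fixed $(n,z)$, put
$$
\hat p_i=p_i\theta_i/\bar\theta,\qquad F_k=\sum_{i\le k}p_i,\qquad \Gamma_k=\sum_{i\le k}(\hat p_i-p_i).
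$$
Since $\theta_i$ is decreasing, $\Gamma_k\ge0$. Summation by parts gives, for every vector $m$,
$$
\sum_i(p_i-\hat p_i)m_i=\sum_{k<M}\Gamma_k(m_{k+1}-m_k). \tag{3}
$$

**Definition 3 (Virtual values).** Let $J_M=\lambda_M$ and
$$
J_k=\lambda_k-\frac{\Gamma_k}{p_k}(\lambda_{k+1}-\lambda_k)\qquad(k<M).
$$
Take the greatest convex minorant of the points $(F_k,\sum_{i\le k}p_iJ_i)$, $k=0,\dots,M$. The *ironed virtual value* $\varphi_k$ is its slope on $[F_{k-1},F_k]$.

At the margin, a member with income $e_k$ would pay $\lambda_k$ goods for a unit of discounted future utility. Selling it to her gives an information rent to richer types, who value goods less than the average type does. The second term of $J_k$ is the cost of that rent.

Write $\varphi^n$ for the ironed virtual value of member $n$'s current report, and define, under truthful reporting,
$$
\Phi=\max_{n\in L}\ r_n\bar\theta^n(z')\,(\varphi^n)^+,\qquad
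Q(z,z')=\mathbb E\big[\mathbf 1\{\text{next state is }z'\}\,\Phi\mid z\big]. \tag{4}
$$
Let $\rho$ be the spectral radius of $Q$. Lemma 1 below gives $\varphi_M=\lambda_M>0$, so $Q$ is irreducible. By the Perron–Frobenius theorem, $Qv=\rho v$ for some $v\gg0$, where $\gg$ means strict inequality in every coordinate. If nothing is hidden, then $M=1$ and $Q$ is the matrix (1).

We will also use the positive vector
$$
s(z)=\sum_n\frac{1-\beta_n(z)}{\bar\theta^n(z)} .
$$

## 3 Auction mechanism and the threshold

**Assumption 1 (Nonincreasing absolute risk aversion).** For every $(n,z)$, the function $-u''/u'$ is nonincreasing.

This covers CARA and CRRA utility. Section 4 shows that it cannot be dropped.

In the following mechanism, members pay dues into a fund and bid for the fund of the next period. It resembles a rotating savings association with bidding. As in Ogaku's mechanism, today's report changes tomorrow's promise.

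**Definition 4 (Auction mechanism).** Fix fund sizes $v\in\mathbb R^Z$ with $v\gg0$, and numbers $c\in\mathbb R$, $\eta\in(0,1)$ and $\varepsilon>0$. Member $n$ begins each period with a claim $a^n$, initially $v(z_0)/N$.

1. *Claims.* The score of a survivor $n$ is $r_n\bar\theta^n(z')\varphi^n$. The highest positive score wins, with ties going to the lowest index. If no score is positive, nobody wins. A survivor who reported $e_i$ receives the claim
$$
a'^{\,n}=\big[(1-\eta)\mathbf 1\{n\text{ wins}\}+\eta F_i/N\big]\,v(z').
$$
A newborn's claim is zero.

2. *Payments.* Let $Y_i=\mathbb E_i[r_n\bar\theta^n(z')a'^{\,n}]$. A member who reports $e_i$ pays $P_i$, where
$$
P_1=0,\qquad P_{i+1}-P_i=\big[(1-\eta)\lambda_{i+1}+\eta\lambda_i\big](Y_{i+1}-Y_i).
$$
Her realized payment $P^n$ is divided equally among the others.

3. *Dues.* Her dues are $f^n(z)=B^n(z)-c\,(1-\beta_n(z))/\bar\theta^n(z)$, where
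$$
B^n(z)=\sum_i\hat p_i(\lambda_iY_i-P_i)+\frac1{N-1}\sum_{k\ne n}\mathbb E[P^k\mid z].
$$

4. *Transfers.* All amounts are scaled by $\varepsilon$:
$$
\tau^n=\varepsilon\Big(a^n-P^n+\frac1{N-1}\sum_{k\neq n}P^k-f^n(z)\Big).
$$

**Theorem 1.** *Under Assumption 1, income is insurable if and only if $\rho>1$. More precisely:*

*(a) If $\rho\le1$, every feasible, downward incentive compatible and individually rational mechanism is autarky.*

*(b) If $\rho>1$, some auction mechanism is feasible and incentive compatible, and has $\inf_{n,h}w^n(h)>0$.*

*The proof is in Appendix B.*

### 3.1 Individual level: the value of a promise

Ironing is usually justified by the monotonicity that upward and downward constraints impose together. That argument is unavailable here. Lotteries can deter a poorer, more risk-averse member from over-reporting. We therefore obtain the ironed values from downward constraints alone.

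**Lemma 1.** *There are numbers $\gamma_{ji}\ge0$, for $j>i$, such that for every $k$,*
$$
\sum_{i<k}\gamma_{ki}-\sum_{j>k}\gamma_{jk}=p_k-\hat p_k, \tag{5}
$$
$$
p_k\varphi_k=p_k\lambda_k-\sum_{j>k}\gamma_{jk}(\lambda_j-\lambda_k). \tag{6}
$$
*Moreover, $\varphi_k\le\lambda_k$, $\varphi_M=\lambda_M$, and $\sum_kp_k\varphi_k=1/\bar\theta$.*

Define
$$
g_i(x)=\lambda_i\Delta_i(x),\qquad d_i(x)=x-g_i(x).
$$
Thus $g_i(x)$ is the value of a transfer $x$ measured in goods, and $d_i(x)$ is the part lost to curvature. The function $d_i$ is convex and nonnegative, and it vanishes only at zero.

**Lemma 2.** *Under Assumption 1, every feasible and downward incentive compatible mechanism with bounded promised gains satisfies, for all $h$ and $n$,*
$$
\frac{w^n(h)}{\bar\theta}\le\sum_ip_i\,\mathbb E_i[g_i(\tau^n)]+\sum_ip_i\varphi_iy_i. \tag{7}
$$

*Both lemmas are proved in Appendix A.*

### 3.2 Planner's budget and the price of a gain

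We now let promises fall below autarky by at most $b\ge0$. Define
$$
A(h)=\sum_n\frac{w^n(h)+b}{\bar\theta^n(z)},\qquad D(h)=\sum_n\sum_ip_i\,\mathbb E_i[d_i(\tau^n)]\ge0 .
$$
Here $A(h)$ is the total that the planner owes above the floor, measured in goods.

**Lemma 3.** *Under Assumption 1, every feasible and downward incentive compatible mechanism with $w^n\ge-b$ everywhere satisfies*
$$
A(h)+D(h)\le b\,s(z)+\mathbb E[\Phi A(h')\mid h]. \tag{8}
$$

*The proof is in Appendix A.* When $b=0$ and $\rho<1$, inequality (8) forces any positive debt to grow without bound along some histories. Feasibility rules this out. When $b>0$, it gives a sharp limit on gains.

**Theorem 2.** *Let Assumption 1 hold, let $\rho<1$, and put $v^*=(I-Q)^{-1}s$.*

*(a) Every feasible and downward incentive compatible mechanism with $w^n\ge-b$ everywhere has $A(h)\le b\,v^*(z)$ at every history.*

*(b) For every $\zeta\in(0,1)$ and all sufficiently small $b>0$, some feasible and incentive compatible auction mechanism has $w^n\ge-b$ everywhere and $A(h_0)\ge(1-\zeta)\,b\,v^*(z_0)$ at the initial history.*

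*The proof is in Appendix B.* In the homogeneous economy, write $\rho_N$ for $\rho$. Part (a) then reads
$$
\frac1N\sum_nw^n(h)\le\frac{\rho_N-\beta}{1-\rho_N}\;b, \tag{9}
$$
and part (b) says that no smaller constant is valid. No participation constraint is needed for (9), since $b$ can be taken to be the largest loss that the mechanism ever inflicts.

### 3.3 Group size and enforcement

This subsection concerns the homogeneous economy under Assumption 1. Put
$$
\rho_\infty=r\,\frac{\mathbb E[u'(e)]}{u'(e_M)} .
$$

**Corollary 1.** *The root $\rho_N$ is strictly increasing in $N$, and*
$$
\big[1-(1-\alpha p_M)^N\big]\rho_\infty\le\rho_N<\rho_\infty .
$$
*If $\rho_\infty\le1$, income is not insurable in any finite group. Otherwise there is a finite $N^*$ such that it is insurable exactly when $N\ge N^*$.*

Ogaku's population is a continuum. We represent it by a single position whose transfers depend on its own history of reports, signals and replacements. The budget constraint becomes $\mathbb E[\tau_t]\le0$ at each date $t$. As in that paper, $u$ is bounded above.

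**Proposition 1.** *In the continuum economy, income is insurable if and only if $\rho_\infty>1$. In that case a one-period deposit makes all promised gains positive, and no member wants to leave even after seeing her income.*

The inequality $\rho_\infty>1$ says that, at autarky, the richest member would buy a fair annuity at zero interest. For $\alpha=1$, it is the condition under which she would hold money at a constant price, as in Bewley (1980). If it fails, no amount of record keeping helps.

For some finite groups, the threshold also holds when nothing can be enforced. Let $\alpha=1$. In the *gift game*, members see their incomes in each period, exchange public messages, observe public lotteries, and make voluntary public gifts whose total is less than their income. A perfect public equilibrium is one in which behavior depends only on the public history and current income, and is optimal after every history.

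**Proposition 2.** *Let $\alpha=1$, $M=2$, $p=p_2$ and $K=\bar\theta/\theta_2$, and suppose that $pK\le1$. The gift game has a perfect public equilibrium with nonzero net transfers if and only if*
$$
r\big[K-(K-1)(1-p)^{N-1}\big]>1 . \tag{10}
$$

*These three results are proved in Appendix C.* The equilibrium passes a single chip among the members, as in the favor-trading strategies of Möbius (2001). The new assertion is that when one chip fails, every public strategy fails.

## 4 Numerical examples

*Two incomes.* Let $M=2$, with $p$ and $K$ as above. Lemma 1 gives $\bar\theta\varphi_2=K$ and $\bar\theta\varphi_1=(1-pK)/(1-p)$. Hence
$$
\rho_N=r\Big\{K\big[1-(1-\alpha p)^N\big]+\frac{(1-pK)^+}{1-p}\big[(1-\alpha p)^N-(1-\alpha)^N\big]\Big\}. \tag{11}
$$
When $\alpha=1$ and $pK\le1$, this is the left side of (10).

Take $u(c)=-1/c$, $\alpha=1$, and equally likely incomes $9$ and $11$. Then $\rho_N=r(101-20\cdot2^{1-N})/81$. Income is insurable exactly when $r$ exceeds the critical value below, shown to three decimals.

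| $N$ | 2 | 3 | 4 | 5 | 6 | continuum |
|---|---|---|---|---|---|---|
| critical $r$ | 0.890 | 0.844 | 0.822 | 0.812 | 0.807 | 0.802 |

At $r=0.81$, six members can insure one another and five cannot. For two members, (9) bounds the average gain by $10/9$ times the worst loss.

*Small risks.* Let $\alpha=1$ and $e_i=\bar e+\kappa x_i$, where $x$ has mean zero. As $\kappa\downarrow0$, we have $\Gamma_k=O(\kappa)$, while $\lambda_{k+1}-\lambda_k$ has exact order $\kappa$. So $J_k=\lambda_k+O(\kappa^2)$ is positive and increasing in $k$, and
$$
\rho_N=r\Big(1-\frac{u''(\bar e)}{u'(\bar e)}\,\mathbb E\big[\max_ne^n-\bar e\big]\Big)+o(\kappa).
$$
To first order, the discount rate $1/r-1$ must be less than risk aversion times the expected excess of the group's best income over the mean.

*The role of Assumption 1.* Let $N=2$, with equally likely incomes $4$ and $10$. Let utility have slope $2$ below $7$, slope $1$ between $7$ and $10$, and slope $0$ above $10$. Consider the following rule, which screens by lotteries in the manner of Prescott and Townsend (1984).

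- If the reports differ, the high reporter pays the other $1$.
- If both are low, a fair coin decides who pays the other $3$.
- If both are high, nothing is paid.

A low type gains $1$ from the truth and $-1$ from lying. A high type gains $-1/2$ from the truth and $-3/4$ from lying. The expected gain is $1/4$. These strict inequalities persist for any smooth $u$ with $u'>0>u''$ that is uniformly close enough on $[1,13]$. Repeating the rule then insures income for every $r$, although $\rho_2\to0$ as $r\to0$.

## 5 Dynamic-programming verification

We now check that the auction mechanism satisfies the budget and incentive constraints exactly. Assumption 1 is not needed here.

**Proposition 3.** *Suppose that $v\gg0$ and $Qv-v\gg c\,s$. For every sufficiently small $\eta>0$ there is a constant $C>0$ such that, for all sufficiently small $\varepsilon>0$, the auction mechanism is feasible and incentive compatible, and*
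$$
\big|w^n(h)-\varepsilon\big(\bar\theta^n(z)a^n+c\big)\big|\le C\varepsilon^2\qquad\text{for all }n,h. \tag{12}
$$

*Proof. Step 1: the budget.* Put $m_i=\lambda_iY_i-P_i$. Since all payments are rebated,
$$
\sum_nB^n(z)=\sum_n\Big(\sum_i\hat p_im_i+\sum_ip_iP_i\Big)=\sum_n\Big(\sum_ip_i\lambda_iY_i-\sum_i(p_i-\hat p_i)m_i\Big).
$$
Evaluate this at $\eta=0$. Then $m_{i+1}-m_i=(\lambda_{i+1}-\lambda_i)Y_i$, so by (3) member $n$'s term is $\sum_ip_iJ_iY_i$.

At $\eta=0$, $Y_i$ depends on $i$ only through $\varphi_i$. Also, $J$ and $\varphi$ have the same $p$-weighted sum on each level set of $\varphi$, because the minorant meets the original points at its ends and kinks. The term therefore equals $\sum_ip_i\varphi_iY_i$. The fund goes to the highest positive score, so these terms add up to $\mathbb E[\Phi v(z')\mid z]=(Qv)(z)$.

By continuity, for small $\eta>0$,
$$
\sum_nf^n(z)=\sum_nB^n(z)-c\,s(z)>v(z)\ge\sum_na^n .
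$$
Thus $\sum_n\tau^n\le0$. Fix such an $\eta$. The ratio $x^n=\tau^n/\varepsilon$ takes finitely many values, independent of $\varepsilon$. For small $\varepsilon$, consumption is therefore positive whatever is reported.

*Step 2: the promises.* Let $W^n(h)=\bar\theta^n(z)a^n+c$. By the independence of incomes and the definition of $B^n$,
$$
\mathbb E\big[u'(e^n)x^n+r_n\mathbf 1_{n\in L}W^n(h')\mid h\big]=\bar\theta\,(a^n+B^n-f^n)+\beta_nc=W^n(h).
$$
Since $W^n$ is bounded, it is the expected discounted lifetime sum of $u'(e^n)x^n$. Now $\Delta_i(\varepsilon x)=\varepsilon\theta_ix+O(\varepsilon^2)$, uniformly over the finitely many cases. Summing over dates gives (12).

*Step 3: incentives.* If $\beta_n(z)=0$, the member's report does not affect her payoff. Otherwise $Y_i$ is strictly increasing in $i$, because the score is nondecreasing and $F_i$ is strictly increasing. For true income $e_j$, raising the report from $e_i$ to $e_{i+1}$ changes $\lambda_jY_i-P_i$ by
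$$
\big[\lambda_j-(1-\eta)\lambda_{i+1}-\eta\lambda_i\big](Y_{i+1}-Y_i).
$$
This is positive for $i<j$ and negative for $i\ge j$. So $i=j$ is the unique maximizer.

By (12), reporting $e_i$ now and truthfully afterwards yields $\varepsilon\theta_j(\lambda_jY_i-P_i)$, plus a term independent of $i$, plus a uniform $O(\varepsilon^2)$. For small $\varepsilon$, no single false report is profitable. Payoffs are bounded and discounted, and past true incomes do not affect future ones. The one-shot deviation principle completes the proof. ∎

## 6 Conclusion

Under nonincreasing absolute risk aversion and conditionally independent incomes, one number decides whether a group can insure hidden income while keeping every promise at or above autarky. It is the dominant root of the autarky state prices, with ironed virtual values in place of marginal willingness to pay.

We have not treated persistence or correlation in the hidden part of income, or mechanisms that keep reports secret. If members of a finite group can leave after seeing their incomes, $\rho>1$ remains necessary. We have shown it to be sufficient only in the setting of Proposition 2.

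## Appendix A: Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $\mathcal P$ be the set of nonnegative $\gamma$ that satisfy (5). It contains the point with $\gamma_{k+1,k}=\Gamma_k$ and all other entries zero. Summing (5) over $k>l$ gives
$$
\sum_{i\le l<j}\gamma_{ji}=\Gamma_l, \tag{A.1}
$$
so $\mathcal P$ is compact. Define
$$
\xi_k=\lambda_k-\frac1{p_k}\sum_{j>k}\gamma_{jk}(\lambda_j-\lambda_k),
$$
and choose $\gamma\in\mathcal P$ to minimize $\frac12\sum_kp_k\xi_k^2$. We show that $\xi=\varphi$.

The constraints are linear, so the Kuhn–Tucker conditions hold. They give numbers $\mu_k$ with $\mu_j-\mu_i\ge\xi_i(\lambda_j-\lambda_i)$ for $j>i$, and equality if $\gamma_{ji}>0$. In terms of the lines $\ell_i(x)=\mu_i+\xi_i(x-\lambda_i)$,
$$
\ell_i(\lambda_j)\le\mu_j\quad(i\le j),\qquad\text{with equality if }i=j\text{ or }\gamma_{ji}>0. \tag{A.2}
$$

*Step 1: $\xi$ is nondecreasing.* Suppose that $\xi_{k-1}>\xi_k$. Then $\ell_k-\ell_{k-1}$ is strictly decreasing. Let $x^*$ be its zero.

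Since $\xi_k<\xi_{k-1}\le\lambda_{k-1}<\lambda_k$, we have $\gamma_{jk}>0$ for some $j>k$. For every such $j$, (A.2) gives $\ell_k(\lambda_j)\ge\ell_{k-1}(\lambda_j)$. Hence $\lambda_k<\lambda_j\le x^*$.

We claim that $\gamma_{ki}=0$ for every $i<k$. Otherwise $\ell_i=\ell_k$ at $\lambda_k$, while $\ell_i\le\ell_k$ at $\lambda_j$ for a $j$ as above. This gives $\xi_i\le\xi_k$. Also, $\ell_i\le\ell_{k-1}$ at $\lambda_{k-1}$ and $\ell_i\ge\ell_{k-1}$ at $\lambda_k$, which gives $\xi_i\ge\xi_{k-1}$. These two conclusions contradict $\xi_{k-1}>\xi_k$.

By (5), it follows that $\sum_j\gamma_{jk}=p_k(\theta_k/\bar\theta-1)$, and this sum is positive. Therefore
$$
\xi_k\ge\lambda_k-(\theta_k/\bar\theta-1)(x^*-\lambda_k).
$$
On the other hand, if $\gamma_{j,k-1}>0$, then (A.2) gives $\ell_{k-1}(\lambda_j)\ge\ell_k(\lambda_j)$, so $\lambda_j\ge x^*$. By (5), $\sum_j\gamma_{j,k-1}\ge p_{k-1}(\theta_{k-1}/\bar\theta-1)$. Therefore
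$$
\xi_{k-1}\le\lambda_{k-1}-(\theta_{k-1}/\bar\theta-1)(x^*-\lambda_{k-1}).
$$
Since $\theta_{k-1}>\theta_k>\bar\theta$ and $\lambda_{k-1}<\lambda_k<x^*$, the last two displays give $\xi_{k-1}<\xi_k$. This is a contradiction.

*Step 2: $\xi=\varphi$.* Let $H_k=\sum_{i\le k}p_i(J_i-\xi_i)$. Substituting (A.1) into the definition of $J$ gives, for $k<M$,
$$
H_k=\sum_{i\le k<j}\gamma_{ji}(\lambda_j-\lambda_{k+1})\ge0 .
$$
Also $H_0=0$ and $H_M=H_{M-1}=0$.

If $H_k>0$, then $\gamma_{ji}>0$ for some $i\le k$ and $j\ge k+2$. For this pair,
$$
\xi_i(\lambda_j-\lambda_i)=\mu_j-\mu_i\ge\sum_{l=i}^{j-1}\xi_l(\lambda_{l+1}-\lambda_l).
$$
By Step 1, this forces $\xi_i=\dots=\xi_{j-1}$, and in particular $\xi_k=\xi_{k+1}$.

Consider the piecewise linear function that starts at the origin and has slope $\xi_k$ on $[F_{k-1},F_k]$. It is convex and lies weakly below the points of Definition 3. It meets them at both ends and at every kink. It is therefore their greatest convex minorant, which proves (6).

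The claims $\varphi_k\le\lambda_k$ and $\varphi_M=\lambda_M$ follow from (6). Finally, (3) gives
$$
\sum_kp_k\varphi_k=\sum_kp_kJ_k=\sum_k\hat p_k\lambda_k=1/\bar\theta. \qquad ∎
$$

**Proof of Lemma 2.** Write $\mathcal A=-u''/u'$. For $x>-e_i$,
$$
g_i(x)=\int_0^x\exp\Big(-\int_0^t\mathcal A(e_i+t')\,dt'\Big)dt .
$$
By Assumption 1, raising income weakly raises the integrand for $t>0$ and weakly lowers it for $t<0$. So $g_j(x)\ge g_i(x)$ for $j>i$, whatever the sign of $x$.

Put $m_i=\lambda_iU_i=\mathbb E_i[g_i(\tau^n)]+\lambda_iy_i$. These numbers are finite, because each $U_i$ is bounded above and their mean is finite. Multiplying (2) by $\lambda_j$ gives
$$
m_j\ge\mathbb E_i[g_j(\tau^n)]+\lambda_jy_i\ge m_i+(\lambda_j-\lambda_i)y_i\qquad(j>i).
$$
Weight these inequalities by $\gamma_{ji}$, and use (5) and (6):
$$
\sum_k(p_k-\hat p_k)m_k=\sum_{j>i}\gamma_{ji}(m_j-m_i)\ge\sum_ip_i(\lambda_i-\varphi_i)y_i .
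$$
Since $w^n(h)/\bar\theta=\sum_k\hat p_km_k$, this rearranges to (7). ∎

**Proof of Lemma 3.** Survival is independent of the report, and $\sum_ip_i\varphi_i=1/\bar\theta$. Hence
$$
\sum_ip_i\varphi_iy_i=\mathbb E\big[r_n\mathbf 1_{n\in L}\,\varphi^n\,(w^n(h')+b)\mid h\big]-\beta_n(z)\,b/\bar\theta .
$$
Substitute this into (7), add $b/\bar\theta$ to both sides, and sum over $n$. Since $g_i(x)=x-d_i(x)$ and $\sum_n\tau^n\le0$,
$$
A(h)+D(h)\le b\,s(z)+\mathbb E\Big[\sum_{n\in L}r_n\bar\theta^n(z')\varphi^n\cdot\frac{w^n(h')+b}{\bar\theta^n(z')}\ \Big|\ h\Big].
$$
The fractions are nonnegative and their coefficients are at most $\Phi$. The sum inside the expectation is therefore at most $\Phi A(h')$. ∎

## Appendix B: Proofs of Theorems 1 and 2

**Proof of Theorem 2.** (a) Let $\bar A(z)$ be the supremum of $A(h)$ over histories with current state $z$. It is finite by feasibility. By (8), $\bar A\le bs+Q\bar A$. Iterating, and using $Q^t\to0$, gives $\bar A\le b\sum_{t\ge0}Q^ts=bv^*$.

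(b) Take $v=(1-\zeta/2)v^*\gg0$ and $c=-1$. Then $Qv-v=-(1-\zeta/2)s\gg cs$, so Proposition 3 applies. For small $b$, choose $\varepsilon>0$ with $\varepsilon+C\varepsilon^2=b$. By (12),
$$
w^n(h)+b\ge\varepsilon\bar\theta^n(z)a^n\ge0 .
$$
In particular, $A(h_0)\ge\varepsilon v(z_0)$. The claim follows because $\varepsilon/b\to1$ as $b\to0$. ∎

**Proof of Theorem 1.** (b) Let $Qv=\rho v$ with $v\gg0$. Choose $c>0$ so small that $(\rho-1)v\gg cs$. By Proposition 3, for small $\eta$ and $\varepsilon$ the mechanism is feasible and incentive compatible, and $w^n(h)\ge\varepsilon c/2$.

(a) Set $b=0$. It suffices to prove that $A\equiv0$. Then (8) gives $D\equiv0$, so all transfers vanish almost surely. If $\rho<1$, Theorem 2(a) gives $A\equiv0$.

Suppose that $\rho=1$, and let $Qv=v$ with $v\gg0$. Define
$$
A^*=\sup_h\frac{A(h)}{v(z)},\qquad\sigma(h)=A^*v(z)-A(h)\ge0 .
$$
There are histories $h_k$ with $\sigma(h_k)\to0$. Since $\mathbb E[\Phi v(z')\mid h]=v(z)$, inequality (8) becomes
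$$
D(h)+\mathbb E[\Phi\,\sigma(h')\mid h]\le\sigma(h). \tag{B.1}
$$
Fix $n$. For a bounded function $f$ of histories, let $(Tf)(h)=\mathbb E_M[\mathbf 1_{n\in L}f(h')]$, where member $n$ reports her highest income. We need three estimates, with constants that do not depend on $h$.

First, if member $n$ has her highest income and survives, then $\Phi\ge r_n\bar\theta^n(z')\lambda_M>0$. So (B.1) gives $T\sigma\le C_1\sigma$ for some $C_1$.

Second, convexity gives $d_i(x)\ge x\,d_i(\delta)/\delta$ for $x\ge\delta>0$. For each $\delta>0$ there is therefore a $C_\delta$ such that
$$
x^+\le\delta+C_\delta\,d_i(x)\qquad\text{for all }i\text{ and }x>-e_i. \tag{B.2}
$$
With (B.1), this gives $\mathbb E[(\tau^n)^+\mid h]\le\delta+C_\delta\sigma(h)$.

Third, concavity gives $\Delta_i(x)-\Delta_M(x)\le\theta_1x^+$. Constraint (2) with $j=M$ then gives $U_i\le U_M+\theta_1\mathbb E_i[(\tau^n)^+]$. Also, $U_M\le\theta_M\mathbb E_M[(\tau^n)^+]+y_M$, and $y_M=r_n(Tw^n)(h)$. Hence, for some $C_2$,
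$$
w^n(h)\le C_2\,\mathbb E[(\tau^n)^+\mid h]+r_n(Tw^n)(h).
$$

Let $\bar w$ be an upper bound on promised gains. Combining the three estimates and iterating $t$ times gives
$$
w^n(h)\le\frac{C_2\delta}{1-r_n}+C_2C_\delta\,\sigma(h)\sum_{l<t}(r_nC_1)^l+r_n^t\bar w .
$$
Evaluate this at $h_k$. Let $k\to\infty$, and then let $t\to\infty$ and $\delta\to0$. We obtain $w^n(h_k)\to0$ for every $n$, so $A(h_k)\to0$. Since $A^*\min_zv(z)\le A(h_k)+\sigma(h_k)$, it follows that $A^*=0$. ∎

## Appendix C: Proofs of Corollary 1 and Propositions 1 and 2

**Proof of Corollary 1.** We have $\rho_N=r\bar\theta\,\mathbb E[\max_{n\in L}(\varphi^n)^+]$. By Lemma 1, the maximum equals $\lambda_M$ if some survivor has income $e_M$, and lies in $[0,\lambda_{M-1}]$ otherwise. This gives both bounds. An added member never lowers the maximum. She raises it when she is the only survivor with income $e_M$, which has positive probability. The remaining claims follow from Theorem 1. ∎

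**Proof of Proposition 1.** Suppose that $\rho_\infty\le1$, and take a feasible, downward incentive compatible and individually rational mechanism. Promised gains are bounded because $u$ is bounded above. The proof of Lemma 2 uses the budget only for boundedness, so (7) holds.

Let $A_t=\mathbb E[w_t]/\bar\theta\ge0$, and let $D_t$ be the expected curvature loss at date $t$. Take expectations in (7), and use $\varphi_i\le\lambda_M$, $w_{t+1}\ge0$ and $\mathbb E[\tau_t]\le0$:
$$
A_t+D_t\le\rho_\infty A_{t+1}\le A_{t+1}.
$$
So $A_t$ is nondecreasing and bounded, and $D_t\to0$. By (B.2), $\mathbb E[\tau_t^+]\to0$. Concavity now gives
$$
\bar\theta A_t\le\theta_1\sum_{k\ge0}r^k\,\mathbb E[\tau^+_{t+k}]\to0 .
$$
Hence $A_t=D_t=0$ for all $t$, and the mechanism is autarky.

Suppose that $\rho_\infty>1$. Choose $R\le1/\alpha$ with $\theta_M<\beta R\bar\theta<\theta_{M-1}$. A member who reports $e_M$ pays $\varepsilon$, and receives $\varepsilon R$ in the next period if she is alive. There are no other transfers. The budget holds because $\alpha R\le1$.

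For type $j$, the gain from reporting $e_M$ rather than another income is $\varepsilon(\beta R\bar\theta-\theta_j)+O(\varepsilon^2)$, uniformly over histories. For small $\varepsilon$, this is positive if $j=M$ and negative otherwise, so truth-telling is optimal. Promised gains are at least
$$
\varepsilon\,p_M\frac{\beta R\bar\theta-\theta_M}{1-\beta}+O(\varepsilon^2)>0 .
$$
A member who always reports $e_1$ never pays. Truth-telling is therefore at least as good as leaving, even after income is seen. ∎

**Proof of Proposition 2.** By (11), condition (10) says that $\rho_N>1$.

*Necessity.* Given a perfect public equilibrium, let the planner use the reports and the signal to play the members' strategies for them. The resulting mechanism is feasible. It is downward incentive compatible because a rich member can copy the behavior of a poor one. It is individually rational because a member can refuse to give forever. If $\rho_N\le1$, it is autarky by Theorem 1(a).

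*Sufficiency.* One member holds a chip. She asks for help if her income is low. If she asks, each other member volunteers if his income is high. A public lottery selects one volunteer uniformly. If he gives her $\varepsilon$, he receives the chip, and he does so exactly when his income is high. In every other case the chip stays where it is. No other gifts are made, and any that are made are ignored.

The chip changes hands with probability $\pi=(1-p)[1-(1-p)^{N-1}]$ per period. Let $\varepsilon W_1+O(\varepsilon^2)$ and $\varepsilon W_0+O(\varepsilon^2)$ be the promised gains of the holder and of a non-holder, and put $V=r(W_1-W_0)$. Then
$$
(1-r)W_1=\pi(\theta_1-V),\qquad(1-r)W_0=\pi\,\frac{V-\theta_2}{N-1}.
$$
Subtracting gives
$$
\frac{1-r}{r}\,V=\pi\Big(\theta_1-V-\frac{V-\theta_2}{N-1}\Big).
$$
The left side increases in $V$ and the right side decreases. Comparing them at $V=\theta_1$ shows that $V<\theta_1$. Comparing them at $V=\theta_2$ shows that $V>\theta_2$ exactly when $(1-r)\theta_2<r\pi(\theta_1-\theta_2)$. Since $(1-p)(\theta_1-\theta_2)/\theta_2=K-1$, this inequality is (10).

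Under (10), and for small $\varepsilon$, a member with high income thus strictly prefers the chip to $\varepsilon$ goods, and a member with low income strictly prefers the goods. A non-holder's payoff does not depend on who holds the chip. Each member's messages therefore matter to her only through whether she herself trades, and unsolicited gifts are pure losses. No one-period deviation is profitable, so the strategies form a perfect public equilibrium. ∎
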